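# On the Complexity of Isotonicity in the Parametric Linear Complementarity Problem with Restricted Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the parametric linear complementarity problem $w = Mz+q+\lambda p$, $w\ge0$, $z\ge0$, $w^Tz=0$, $\lambda\ge0$, with rational data and with the load $p$ confined to a subspace $L$. We study the complexity of deciding whether $z(\lambda)$ is isotone for every $p\in L$. Cottle treated a single load and the case $L=\mathbb R^n$. We show that the problem is coNP-complete when $\dim L=2$, even if $q>0$ and $M$ is symmetric, positive definite and banded. If $M$ is known to be a P-matrix, $q\ge0$, and $L$ has codimension $k$, the problem is decidable in $n^{O(k)}$ times polynomial time. Under the exponential time hypothesis, the exponent cannot be reduced to $o(k)$. The same two bounds hold if $M$ is symmetric and positive semidefinite of corank $k$, $q>0$, and $L$ is the range of $M$; for unrestricted $k$ this case is coNP-complete. It follows that recognizing the polytopes, given by inequalities, on which quadratically regularized linear programs have monotone paths is coNP-complete. Deciding whether a design matrix has monotone lasso paths for every response is coNP-hard.

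**Key Words.** Parametric linear complementarity problem, isotone solutions, load space, computational complexity, perfectly centered polytopes, lasso.

## 1. Introduction

Let $M\in\mathbb R^{n\times n}$ and $r\in\mathbb R^n$. A solution of the LCP$(r,M)$ is a pair $(w;z)$ with
$$w=Mz+r,\qquad w\ge0,\qquad z\ge0,\qquad w^Tz=0.$$
The PLCP$(q+\lambda p,M)$ is the family of these problems with $r=q+\lambda p$, where $q\ge0$ and $\lambda\ge0$. A complementary map selects the $z$-component of one solution for each $\lambda$. It is isotone iff all its coordinates are nondecreasing.

Maier (Ref. 1) asked for conditions that guarantee isotonicity. In his application, $z$ lists the plastic multipliers of a structure under proportional loading, and isotonicity means that no member unloads. The matrix $M$ is symmetric and positive semidefinite, and it is definite for a hardening material. The vector $p$ depends linearly on the applied forces. It therefore ranges over a subspace $L$, the *load space*, which is usually much smaller than $\mathbb R^n$. We say that the PLCP is *isotone on $L$* iff, for each $p\in L$, all complementary maps are isotone.

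For P-matrices, Cottle (Ref. 2) settled the two extreme cases. He gave a pivoting test for one load. He also proved that isotonicity on $\mathbb R^n$ is equivalent to
$$u^J\ge0\quad\text{for all }J\subseteq\{1,\dots,n\},\tag{1}$$
where $u^J$ equals $(M_{JJ})^{-1}q_J$ on $J$ and is zero elsewhere. Kaneko (Ref. 3) studied Z-matrices. Danao (Ref. 4) carried Cottle's results over to a class of singular matrices of corank one. The strict form of (1) defines the $n$-step vectors of Pang and Chandrasekaran (Ref. 5). Morris and Lawrence (Ref. 6) showed that a P-matrix has such a vector iff its transpose is hidden Minkowski, a property that Pang (Ref. 7) had shown how to test by linear programming.

The spaces between the two extremes are the subject of this paper. We begin with the form that Cottle's criterion takes on them. Let $M$ be a P-matrix. The solution $(w(r);z(r))$ is then unique, continuous and positively homogeneous in $r$ (Ref. 8). The *cell* $\Gamma_J$ is the polyhedron of all $r\in q+L$ for which $z(r)$ vanishes off $J$ and $w(r)$ vanishes on $J$. A cell is *full* iff it has nonempty interior in $q+L$.

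**Theorem 1.1.** Let $M$ be a P-matrix and $q\ge0$. The PLCP is isotone on $L$ iff $z(r)+u^J\ge0$ for every full cell $\Gamma_J$ and every $r\in\Gamma_J$.

*Proof.* On $\Gamma_J$ we have $z_J=-(M_{JJ})^{-1}r_J$. Hence, while $q+\lambda p$ stays in $\Gamma_J$,
$$\lambda\,dz/d\lambda=z+u^J.\tag{2}$$

($\Rightarrow$) If $r$ is interior to $\Gamma_J$, apply (2) with $p=r-q$ and $\lambda=1$. The inequality extends to the rest of $\Gamma_J$ by continuity.

($\Leftarrow$) The cells are closed and finite in number, so the full cells alone cover $q+L$. Each ray is thus a finite union of intervals contained in full cells, and (2) applies on each of them. □

When $L=\mathbb R^n$, every cell is full and contains $0$, and we recover (1). For smaller $L$, condition (1) is not necessary. Take
$$M=\begin{bmatrix}1&2\\2&5\end{bmatrix},\qquad q=\begin{bmatrix}1\\1\end{bmatrix},\qquad u^{\{1,2\}}=\begin{bmatrix}3\\-1\end{bmatrix}.$$
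For $p=(-1,-2)$, the solution is $(0,(2\lambda-1)/5)$ on $[1/2,3]$ and $(\lambda-3,1)$ afterwards. The PLCP is isotone on the line through this load, although the path enters the cell on which (1) fails. For $p=(-2,-3)$, the solution is $(4\lambda-3,1-\lambda)$ on $[3/4,1]$, and $z_2$ unloads completely.

Theorem 1.1 involves exponentially many cells. Our main results say when it can be checked efficiently.

(a) For symmetric positive definite $M$, one load can be tested in polynomial time. With two loads, the problem is coNP-complete, even for banded matrices close to the identity (Theorem 3.1).

(b) For P-matrices, the problem is polynomial whenever the codimension $k$ of $L$ is fixed. The exponent is $O(k)$, and this order is optimal under the exponential time hypothesis (Theorems 4.1 and 4.2).

(c) Let $M$ be symmetric and positive semidefinite of corank $k$, let $q>0$, and let $L$ be the range of $M$. The same bounds hold, and the problem is coNP-complete when $k$ is unrestricted (Theorems 5.1 and 5.2). The symmetric matrices in Danao's class have $k=1$.

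The property in (c) has been met in other subjects. González-Sanz, Nutz and Riveros Valdevenito (Ref. 9) characterized the polytopes on which the path of every quadratically regularized linear program remains in each face that it enters. Their condition is the closed form of perfect centering (Ref. 10). For polyhedral regularizers, it also governs nonlinear spectral decompositions (Ref. 11). For the lasso, Efron et al. (Ref. 12) introduced the related positive cone condition. For designs of full column rank, that condition amounts to diagonal dominance of the inverse Gram matrix (Ref. 13). Corollary 5.1 shows that no efficient test exists for general polytopes or designs unless P = NP.

The reduction in Section 3 borrows the extraction of digits by piecewise linear units from the theory of neural networks (Ref. 14; see Ref. 15 for related hardness results). The reductions in Section 5 build on the hardness of norm maximization over polytopes (Ref. 16). Kosachev (Ref. 17) recently found a comparable contrast between easy and hard recognition problems for an elimination rule on the simplex.

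## 2. Further Definitions and Notations

We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$, and $e$ for a vector of ones. The symbol $\|\cdot\|$ denotes the maximum norm and the matrix norm that it induces, and $|\cdot|$ denotes the Euclidean norm. Whenever $M_{JJ}$ is nonsingular, $u^J$ is defined as above and $v^J=q-Mu^J$. If $j\notin J$ and $J'=J\cup\{j\}$, Cramer's rule gives
$$u^{J'}_j\det M_{J'J'}=v^J_j\det M_{JJ}.\tag{3}$$

Inputs are rational, and $\ell$ is their encoding length. Linear programs, and hence the dimension and the implicit equalities of a polyhedron, can be computed in polynomial time (Ref. 18). SUBSET SUM and unweighted MAX CUT are NP-complete (Ref. 19).

MULTICOLORED INDEPENDENT SET asks whether a graph with vertex classes $V_1,\dots,V_k$ has an independent set that meets every class. We may assume that the classes have a common size $s\ge2$. Under the exponential time hypothesis (ETH), this problem has no algorithm with running time $f(k)\ell^{o(k)}$, for any computable $f$ (Ref. 20, Chapter 14).

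**Remark 2.1.** Some of our constructions use a matrix whose entries are rational polynomials of bounded degree in a small parameter $\varepsilon$. The coefficients of its minors have polynomial encoding length. We can therefore compute an $\varepsilon_0$ of polynomial length such that no minor changes sign on $(0,\varepsilon_0]$. Any conclusion that depends only on these signs, and holds for all sufficiently small $\varepsilon$, holds at $\varepsilon_0$.

Let $b$ and a finite family of vectors $g_i$ in $\mathbb R^k$ be given. For a set $B$ of indices, let $H(B)$ be the span of $\{g_i:i\in B\}$. Let $\Sigma(B)$ be the polyhedron of all $x\ge0$ that vanish off $B$ and satisfy $\sum x_ig_i=b$. We call $B$ *attained* iff some point of $\Sigma(B)$ has support exactly $B$. In that case,
$$\dim\Sigma(B)=|B|-\dim H(B).\tag{4}$$

**Lemma 2.1.**

(a) If $B_0$ is attained, $B_0\subseteq B$ and $H(B)=H(B_0)$, then $B$ is attained.

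(b) If $B$ is attained and $x$ is a vertex of $\Sigma(B)$, there is an attained $B_0$ with $\operatorname{supp}x\subseteq B_0\subseteq B$, $H(B_0)=H(B)$ and $|B_0|\le2k$.

*Proof.* (a) Give the new vectors small positive coefficients, and compensate in the coefficients of $B_0$.

(b) The vectors indexed by $\operatorname{supp}x$ are independent. Extend them to a basis of $H(B)$, indexed by $B_1\subseteq B$. For small $\delta>0$, the vector $b-\delta\sum_{i\in B_1}g_i$ lies in the cone generated by $B$. By Carathéodory's theorem, it is a positive combination indexed by some $B_2\subseteq B$ with $|B_2|\le k$. Take $B_0=B_1\cup B_2$. □

## 3. Two Loads

**Remark 3.1.** If $M$ is symmetric and positive definite, Cottle's test for one load can be run in polynomial time. As long as $z(\lambda)$ is isotone, its support can only grow, and each support determines one affine piece. So at most $n+1$ pieces are examined. The breakpoints are ratios of minors, and the next support is found by solving one convex quadratic program just beyond the current breakpoint (Ref. 21). Testing $p$ and $-p$ decides the case $\dim L=1$.

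We now turn to $\dim L=2$. Let positive integers $a_1,\dots,a_m,b$ form an instance of SUBSET SUM. Given real numbers $\sigma$ and $s$, put $x_0=s$ and $S_0^+=S_0^-=0$. For $i=1,\dots,m$, compute in turn
$$\alpha_i=(3x_{i-1}-\sigma)_+,\qquad \beta_i=(3x_{i-1}-\tfrac32\sigma)_+,\qquad \gamma_i=(3x_{i-1}-2\sigma)_+,$$
$$x_i=(3x_{i-1}-4\alpha_i+4\beta_i)_+,$$
$$S_i^+=\big(S_{i-1}^++2a_i(\alpha_i-\beta_i)\big)_+,\qquad S_i^-=\big(S_{i-1}^-+2a_i(\beta_i-\gamma_i)\big)_+ .$$
Then compute
$$c_1=(S_m^+-b\sigma)_+,\quad c_2=(b\sigma-S_m^-)_+,\quad c_3=(s-\sigma)_+,\quad c_4=(-s-\sigma)_+,$$
and finally
$$\zeta=g_+,\qquad \xi=(\sigma-4\zeta)_+,\qquad\text{where } g=\tfrac12\sigma-c_1-c_2-c_3-c_4 .$$
Write $\mu=\max\{|\sigma|,|s|\}$.

**Lemma 3.1.**

(a) If the instance is solvable, then $g=1/2$ for $\sigma=1$ and some $s\in[0,1]$.

(b) If it is not solvable, then $g\le-\mu/2$ for all $\sigma$ and $s$.

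*Proof.* (a) Let $\sum a_it_i=b$ with $t_i\in\{0,1\}$, and put $s=\sum2t_i3^{-i}$. By induction, $x_i=\sum_{j>i}2t_j3^{i-j}<1$ and $\alpha_i-\beta_i=\beta_i-\gamma_i=t_i/2$. Hence $S_m^+=S_m^-=b$, and $c_1,\dots,c_4$ vanish.

(b) Suppose first that $\sigma>0$. Put $t_i=1$ if $x_{i-1}\ge\sigma/2$, and $t_i=0$ otherwise. Then
$$0\le2(\beta_i-\gamma_i)\le\sigma t_i\le2(\alpha_i-\beta_i),$$
so $S_m^-\le\sigma\sum a_it_i\le S_m^+$. The integer $\sum a_it_i$ differs from $b$, and therefore $c_1+c_2\ge\sigma$. This gives $g\le-|\sigma|/2-c_3-c_4$. The last inequality also holds, trivially, for $\sigma\le0$. Since $c_3+c_4\ge(|s|-|\sigma|)_+$, the claim follows. □

List the $n=6m+6$ quantities $\alpha_1,\beta_1,\dots,\zeta,\xi$ in the order in which they are computed, and call the resulting vector $z$. The recursion reads
$$z=(-p-Gz)_+ .$$
Here $p=p(\sigma,s)$ is linear and injective, $G$ is strictly lower triangular, and $G_{ij}=0$ for $i-j>6$. In other words, $z$ solves the LCP$(p,I+G)$. Note that $p_n=-\sigma$, and that the only nonzero entry in the last row of $G$ is $G_{n,n-1}=4$.

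We replace $I+G$ by a nearby matrix that is diagonally similar to a symmetric one. Choose an integer $K\ge4$ of polynomial length with $\|G\|,\|G^T\|\le K$ and $\|p(\sigma,s)\|\le K\mu$. Put
$$\rho=(4K)^n,\qquad \eta=1/(4K^2\rho),\qquad\varepsilon=\eta^2 .$$
Let $E$ be strictly upper triangular with $E_{ji}=\varepsilon^{i-j}G_{ij}$ for $j<i$, so that $\|E\|\le\varepsilon K$. Define
$$M=I+G+E,\qquad q_i=(4K)^i\ \ (i<n),\qquad q_n=\tfrac12,\qquad L=\{p(\sigma,s)\}.$$

**Lemma 3.2.**

(a) Let $D=\operatorname{diag}(\eta^i)$. The matrix $DMD^{-1}$ is symmetric, has unit diagonal, and lies within $2^{-n}$ of $I$. In particular, it is positive definite and $M$ is a P-matrix.

(b) For $p=p(\sigma,s)$, the $z$-components of the solutions of the LCP$(p,M)$ and the LCP$(p,I+G)$ differ by at most $\mu/(8K^2)$ in norm. The same holds for the principal subproblems on $[n-1]$.

(c) $u^J\ge0$ for all $J\subseteq[n-1]$.

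*Proof.* (a) For $j<i$, the $(i,j)$ and $(j,i)$ entries of $DMD^{-1}$ both equal $\eta^{i-j}G_{ij}$. The distance from $I$ is therefore at most $2\eta K\le2^{-n}$.

(b) Let $z^0(r)$ solve the LCP$(r,I+G)$. By forward substitution, $z^0$ is Lipschitz with constant $(1+K)^n\le\rho$. The solution $z$ of the LCP$(p,M)$ satisfies $z=z^0(p+Ez)$. Since $\varepsilon K\rho\le1/2$, we get $\|z\|\le2\rho\|p\|$. Hence
$$\|z-z^0(p)\|\le\rho\,\varepsilon K\cdot2\rho K\mu=\mu/(8K^2).$$
The argument for the subproblems is identical.

(c) Restrict all matrices to $J$, and let $Q=\operatorname{diag}(q_J)$. Then $\|Q^{-1}GQ\|\le1/4$ and $\|Q^{-1}EQ\|\le\varepsilon K\rho\le1/12$. The vector $y=Q^{-1}u^J_J$ satisfies $y=e-Q^{-1}(G+E)Qy$. So $\|y\|\le3/2$, and then $y\ge e/2$. □

**Theorem 3.1.** For symmetric positive definite $M$, $q>0$ and $\dim L=2$, deciding whether the PLCP is isotone on $L$ is coNP-complete. It remains so when $M$ has unit diagonal, $\|M-I\|\le2^{-n}$, and $M_{ij}=0$ for $|i-j|>6$.

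*Proof.* By Theorem 1.1, a failure of isotonicity is certified by a set $J$ and an index $i$. Linear programming verifies that $\Gamma_J$ is full and that $z_i+u_i^J$ is negative somewhere on it. So the problem is in coNP.

The substitution $(w;z)\mapsto(Dw;Dz)$ carries the PLCP with data $(M,q,L)$ to the PLCP with data $(DMD^{-1},Dq,DL)$, and it preserves isotonicity. By Lemma 3.2(a), the latter data have the required form. It suffices to show that $(M,q,L)$ is isotone iff the SUBSET SUM instance is not solvable.

($\Rightarrow$) Suppose that the instance is solvable. Take $p=p(1,s)$ with $s$ as in Lemma 3.1(a). The vector $q+p$ has last coordinate $-1/2$, and its other coordinates are positive. The last column of $M$ is nonnegative. Hence $z(q+p)=(0,\dots,0,1/2)$.

On the other hand, Lemma 3.2(b) gives $z_{n-1}(p)>1/4$. Therefore
$$w_n(p)=z_n(p)+4z_{n-1}(p)-1>0.$$
By continuity, $w_n(p+q/\lambda)>0$ for large $\lambda$, and by homogeneity $z_n(q+\lambda p)=0$. Thus $z_n$ rises to $1/2$ and later returns to zero.

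($\Leftarrow$) Suppose that the instance is not solvable, and let $p=p(\sigma,s)$. Let $\hat z(r)$ solve the principal subproblem on $[n-1]$. Row $n-1$ of $E$ vanishes in this subproblem. Lemmas 3.1(b) and 3.2(b) therefore give
$$\hat z_{n-1}(p)\le\big(g+\mu/(8K)\big)_+=0 .$$
The function $t\mapsto\hat z(p+tq)$ is piecewise affine with slopes $-u^J$, $J\subseteq[n-1]$. By Lemma 3.2(c), it is nonincreasing. Hence, for $\lambda>0$,
$$\hat z_{n-1}(q+\lambda p)=\lambda\,\hat z_{n-1}(p+q/\lambda)=0 .$$

Append to $\hat z(q+\lambda p)$ the coordinate $z_n=(\lambda\sigma-\tfrac12)_+$. The last complementarity condition holds. The only effect on the other rows is to increase $w_{n-1}$ by $4\varepsilon z_n$, and $z_{n-1}=0$. So this vector solves the full problem. Its first $n-1$ coordinates are isotone by Lemma 3.2(c) and Cottle's criterion, and the last is clearly isotone. □

**Remark 3.2.** Adjoining an identity block on which the loads are unrestricted does not affect the answer. Hardness therefore persists for every fixed dimension $\dim L\ge2$. It also persists for codimension at most $n^\delta$, for every fixed $\delta>0$. The reduction uses numbers with polynomially many digits, and we do not claim strong coNP-hardness.

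## 4. Load Spaces of Small Codimension

We shall group the full cells into $n^{O(k)}$ families and test each family as a whole. The tool is a test for the weak inequalities (1) that tolerates zero entries; compare the strict case in Refs. 5–7.

**Lemma 4.1.** Given a P-matrix $M$ and any vector $q$, one can decide in polynomial time whether (1) holds. If it does, a linear function can be minimized over $\{u^J:J\subseteq[n]\}$ in polynomial time.

*Proof.* For a positive diagonal matrix $\Delta$, put $u(\Delta)=(M+\Delta)^{-1}q$. Expanding the determinants in Cramer's rule gives
$$u(\Delta)=\sum_J\omega_Ju^J,\qquad \omega_J=\frac{\det M_{JJ}\prod_{j\notin J}\Delta_{jj}}{\det(M+\Delta)}>0,\qquad\sum_J\omega_J=1.\tag{5}$$
Moreover, $u(\Delta)\to u^J$ as $\Delta_{jj}\to0$ on $J$ and $\Delta_{jj}\to\infty$ off $J$.

Let $u^0=u(I)$ and $R=\operatorname{supp}u^0$. We claim that (1) implies
$$u^0\ge0,\qquad q_i=0\ \text{ and }\ M_{iR}=0\quad\text{for all }i\notin R.\tag{6}$$
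Indeed, by (1) and (5), we have $u^0\ge0$, and every $u^J$ and every $u(\Delta)$ vanishes off $R$. Taking $J=\{i\}$ gives $q_i=0$ for $i\notin R$. Next, let $u$ vanish off $R$ and be close to $u^0$. Both $u$ and $q-Mu$ are positive on $R$, so $(M_{RR}+\Delta_{RR})u_R=q_R$ for some $\Delta$. Hence $u=u(\Delta)$, and row $i$ gives $M_{iR}u_R=0$. These vectors $u_R$ fill an open set, so $M_{iR}=0$.

We reject if (6) fails. If (6) holds, then $u^J=u^{J\cap R}$ for all $J$. We may therefore pass to the subproblem on $R$ and assume that $u^0>0$.

By (5) and the limit above, (1) now holds iff $u(\Delta)>0$ for all $\Delta$. The matrices $\Delta$ form a connected set. So (1) fails iff some $u(\Delta)$ is nonnegative and has a zero coordinate. Put
$$\Omega=\{u:\ u\ge0,\ v:=q-Mu\ge0\}.$$
The equation $u=u(\Delta)$ means $v=\Delta u$. Thus (1) fails iff there is a *witness*, namely a point $u\in\Omega$ such that $u$ and $v$ have the same nonempty set of zeros.

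To look for a witness with $u_i=0$, start with $Z=\{i\}$ and consider
$$\Omega_Z=\{u\in\Omega:\ u_j=v_j=0\text{ for all }j\in Z\}.$$
If $\Omega_Z$ is empty, stop. Otherwise, add to $Z$ every $j$ such that $u_j$ or $v_j$ vanishes identically on $\Omega_Z$, and repeat. By induction, every witness with $u_i=0$ lies in $\Omega_Z$ throughout. If $\Omega_Z$ is nonempty and no new index is added, any relative interior point of $\Omega_Z$ is a witness. The search thus ends correctly within $n$ rounds, and we run it for each $i$.

Finally, assume (1). Each $u^J$ is a limit of points $u(\Delta)\in\Omega$. The points of $\Omega$ with $u>0$ and $v>0$ are dense in $\Omega$, because $u^0$ is such a point. Each of them has the form $u(\Delta)$. By (5), $\Omega$ is the convex hull of the $u^J$, so minimization is a linear program. □

For disjoint sets $J_0$ and $N$, the *interval* $[J_0,N]$ consists of all $J$ with $J_0\subseteq J\subseteq J_0\cup N$.

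**Lemma 4.2.** Let the principal submatrix of $M$ on $J_0\cup N$ be a P-matrix. The following are equivalent:

(a) $u^J_N\ge0$ for all $J\in[J_0,N]$;

(b) $v^J_N\ge0$ for all $J\in[J_0,N]$.

They can be tested in polynomial time. If they hold, any affine function of $u^J$ can be minimized over the interval in polynomial time.

*Proof.* The equivalence follows from (3). Let $M'$ be the Schur complement of $M_{J_0J_0}$ in the given submatrix, and let $q'=v^{J_0}_N$. Then $M'$ is a P-matrix (Ref. 8), and $u^J_N$ is the vector that the data $(M',q')$ associate with $J\cap N$. Also,
$$u^J_{J_0}=(M_{J_0J_0})^{-1}(q_{J_0}-M_{J_0N}u^J_N).$$
Apply Lemma 4.1. □

Write $L=\ker C$, where $C$ is $k\times n$ of rank $k$. We use the notation of Section 2 with the $2n$ variables $w_j,z_j$ as indices. The vector of $w_j$ is $C_{\cdot j}$, the vector of $z_j$ is $-CM_{\cdot j}$, and $b=Cq$. A *pattern* is a set of variables that contains no pair $\{w_j,z_j\}$.

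For a pattern $B$, the map $(w;z)\mapsto w-Mz$ embeds $\Sigma(B)$ in $q+L$. The cell $\Gamma_J$ is the image for the pattern $B_J=\{z_j:j\in J\}\cup\{w_j:j\notin J\}$. By (4), every attained pattern satisfies
$$|B|-\dim H(B)\le n-k.\tag{7}$$

**Definition 4.1.** Let $B_0$ be an attained pattern. Form $\bar B$ by adding to $B_0$ each variable whose vector lies in $H(B_0)$ and whose subscript does not occur in $B_0$. Put
$$N=\{j:w_j,z_j\in\bar B\},\qquad J_0=\{j\notin N:z_j\in\bar B\},\qquad \bar z_i=\min\{z_i:(w;z)\in\Sigma(B_0)\}.$$
The pattern $B_0$ is *relevant* iff $|B_0|\le2k$ and $|\bar B|-|N|-\dim H(B_0)=n-k$.

**Theorem 4.1.** Let $M$ be a P-matrix, let $q\ge0$, and let $L$ have codimension $k$. The PLCP is isotone on $L$ iff, for every relevant pattern,
$$\bar z+u^J\ge0\quad\text{for all }J\in[J_0,N].\tag{8}$$
This can be decided in time $(2n+1)^{2k}\ell^{O(1)}$.

*Proof.* ($\Rightarrow$) Let $B_0$ be relevant and $J\in[J_0,N]$. Delete from $\bar B$ the variables $w_j$ with $j\in N\cap J$ and the variables $z_j$ with $j\in N\setminus J$. The result is a pattern $B$ with $B_0\subseteq B\subseteq B_J$ and $H(B)=H(B_0)$. It is attained by Lemma 2.1(a), and $\dim\Sigma(B)=n-k$ by (4). So $\Gamma_J$ is full and contains the image of $\Sigma(B_0)$. Theorem 1.1 gives (8).

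($\Leftarrow$) Suppose that the PLCP is not isotone on $L$. By Theorem 1.1, some $z_i+u_i^{J'}$ is negative at a point of a full cell $\Gamma_{J'}$. Let $B$ be the support of a relative interior point of $\Sigma(B_{J'})$. Then $B$ is attained, $\Sigma(B)=\Sigma(B_{J'})$, and equality holds in (7).

Put $J=\{j:z_j\in B\}$. Then $\Gamma_{J'}\subseteq\Gamma_J$. Applying (2) to both sets at an interior point of $\Gamma_{J'}$ gives $u^J=u^{J'}$. Let $x$ be a vertex of $\Sigma(B)$ that minimizes $z_i$, and choose $B_0$ as in Lemma 2.1(b).

Clearly $B\subseteq\bar B$. Every subscript that occurs in $\bar B$ also occurs in $B$. Otherwise, we could add a variable to $B$ and obtain, by Lemma 2.1(a), an attained pattern violating (7). It follows that $|\bar B|-|N|=|B|$, so $B_0$ is relevant, and that $J\in[J_0,N]$. Since $x\in\Sigma(B_0)$, we have $\bar z_i+u_i^J<0$. Hence (8) fails.

There are at most $(2n+1)^{2k}$ patterns to examine. Linear programming decides relevance and yields $\bar z$. Since $\bar z_N=0$, the inequalities (8) on $N$ are condition (a) of Lemma 4.2. If they hold, that lemma also checks the remaining coordinates. □

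The procedure is summarized in the Appendix. It assumes that $M$ is a P-matrix and does not verify this; for symmetric $M$, the assumption is easily checked. We next show that the order of its exponent cannot be improved.

**Theorem 4.2.** Assume ETH. For no computable $f$ can isotonicity on a load space of codimension $k$ be decided in time $f(k)\ell^{o(k)}$, even for symmetric positive definite $M$ and $q>0$.

*Proof.* Take an instance of MULTICOLORED INDEPENDENT SET with vertex set $V$, adjacency matrix $W$ and $m$ edges. Use the indices $V\cup\{0\}$, and put
$$q_V=e+\varepsilon We,\qquad q_0=\varepsilon\theta,\qquad\theta=|V|-k+\varepsilon(2m-1),$$
$$M=\begin{bmatrix}I+\varepsilon W&\varepsilon q_V\\ \varepsilon q_V^T&1\end{bmatrix},\qquad L=\Big\{p:\sum_{j\in V_a}p_j=0\text{ for }a=1,\dots,k\Big\}.$$
For small $\varepsilon>0$, $M$ is positive definite with nonnegative entries, and $q>0$.

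The condition $w-Mz\in q+L$ reads
$$\sum_{j\in V_a}w_j=\sum_{j\in V_a}(q+Mz)_j,\qquad a=1,\dots,k,$$
and the right-hand sides are positive. Hence $\Gamma_J$ is empty if $J$ contains a whole class. For any other $J$, every $z\ge0$ supported in $J$ can be completed by a $w$ that is positive off $J$ and zero on $J$. Such a cell is full and contains a point with $z=0$. By Theorem 1.1, isotonicity on $L$ means that $u^J\ge0$ for every $J$ that contains no whole class.

The coordinates $u^J_j$ with $j\in J\cap V$ tend to $1$ as $\varepsilon\to0$. Only the coordinate $0$ matters. Let $J\subseteq V$ and $S=V\setminus J$, and let $m(S)$ be the number of edges inside $S$. By (3), $u_0^{J\cup\{0\}}$ has the sign of $\theta-q_V^Tu^J_V$. Now
$$u^J_J=e+\varepsilon W_{JS}e+O(\varepsilon^2),$$
so that
$$q_V^Tu^J_V=|J|+2\varepsilon\big(m-m(S)\big)+O(\varepsilon^2).$$
Therefore
$$\theta-q_V^Tu^J_V=|S|-k+\varepsilon\big(2m(S)-1\big)+O(\varepsilon^2).$$
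For a set $S$ that meets every class, this is negative iff $|S|=k$ and $m(S)=0$. Thus the PLCP is isotone on $L$ iff there is no multicolored independent set. Remark 2.1 supplies $\varepsilon$. □

## 5. Singular Matrices

In this section, $M$ is symmetric and positive semidefinite of rank $d=n-k$, $q>0$, and $L$ is the range of $M$. Write $M=AA^T$, where $A$ is $n\times d$ with rows $a_j$, and put
$$Y=\{x\in\mathbb R^d:Ax\le q\}.$$
Let $p=-Ac$. A pair $(w;z)$ solves the LCP$(q+\lambda p,M)$ iff $x=\lambda c-A^Tz$ is the Euclidean projection of $\lambda c$ on $Y$, with multiplier $z$ and slack $w=q-Ax$. These are just the optimality conditions of the projection. For the symmetric matrices of Danao's class, $Y$ is a simplex.

Let $F$ be a nonempty face of $Y$, possibly $Y$ itself. Its *active set* $I(F)$ consists of the constraints that are tight on all of $F$. Its normal cone is $K_F=\operatorname{pos}\{a_j:j\in I(F)\}$. Its *foot* $x_F$ is the point of least norm in its affine hull.

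**Definition 5.1.** $Y$ is *centered* iff $x_F\in F$ for every $F$. It is *nondegenerate* iff the vectors $a_j$, $j\in I(F)$, are independent for every $F$.

The next lemma translates the criterion of Ref. 9 into the language of complementarity. We prove it because $Y$ may be unbounded and the multipliers need not be unique.

**Lemma 5.1.** The following are equivalent:

(a) for every $p\in L$, some complementary map is isotone;

(b) $Y$ is centered;

(c) $x_F\in K_F$ for every $F$.

Moreover, the PLCP is isotone on $L$ iff $Y$ is centered and nondegenerate.

*Proof.* (b)$\Leftrightarrow$(c). Let $F$ be a facet of a face $F'$. Let $\nu$ be the unit vector parallel to $F'$, orthogonal to $F$, and pointing from $F$ into $F'$. Then $x_{F'}=x_F-(\nu^Tx_F)\nu$. The facet $F$ imposes the inequality $\nu^T(x-x_F)\ge0$ on the affine hull of $F'$. The facet $K_{F'}$ imposes the inequality $\nu^Ty\le0$ on the span of $K_F$, a span that contains $x_F$. Hence (b) and (c) both say that $\nu^Tx_F\le0$ for all such pairs.

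(a)$\Rightarrow$(b). Suppose that $x_F\notin F$. Choose $x\in\operatorname{ri}F$, $y\in\operatorname{ri}K_F$, and $\lambda\in(0,1)$ such that $x_\lambda=(1-\lambda)x_F+\lambda x\notin F$. Put $c=x+\kappa y$, with $\kappa$ so large that
$$\lambda c-x_\lambda=\lambda\kappa y-(1-\lambda)x_F\in K_F .$$
Then $x_\lambda$ is the projection of $\lambda c$ on the polyhedron defined by the constraints $I(F)$ alone. The projection of $c$ on $Y$ is $x$. So an isotone complementary map has $\operatorname{supp}z(\lambda)\subseteq\operatorname{supp}z(1)\subseteq I(F)$. The projection of $\lambda c$ on $Y$ must then also be $x_\lambda$. But $x_\lambda\notin Y$, a contradiction.

(b),(c)$\Rightarrow$(a). Let $x(\lambda)$ be the projection of $\lambda c$ on $Y$, and let $y(\lambda)=\lambda c-x(\lambda)$. Divide $[0,\infty)$ into finitely many intervals, inside each of which $x(\lambda)$ lies in the relative interior of a single face $F$. On such an interval, $x(\lambda)=x_F+\lambda c_F$, where $c_F$ is the component of $c$ parallel to $F$. Hence
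$$\lambda y'(\lambda)=y(\lambda)+x_F\in K_F .$$
At a left endpoint $\lambda_0>0$, the point $x(\lambda_0)$ is a proper convex combination of $x_F\in F$ and a point of $\operatorname{ri}F$. It therefore lies in $\operatorname{ri}F$, and $F$ is contained in the face of the preceding interval. So the active sets increase. On each interval, choose a constant $z'\ge0$ supported in $I(F)$ with $A^Tz'=y'$. Integrating from $z(0)=0$ gives an isotone complementary map.

If $Y$ is nondegenerate, the multipliers are unique, and (a) is isotonicity on $L$. Suppose instead that $A^Th=0$, where $h$ is supported in some $I(F)$ and $h_j>0$. Take $x\in\operatorname{ri}F$ and a vector $z\ge0$ with support $I(F)$, and put $c=x+A^Tz$. Write $x_F=A^Tu$ with $u$ supported in $I(F)$. For $\lambda$ near $1$, the vector $\lambda z+(\lambda-1)u$ is a multiplier. For small $\delta>0$, the vector $z+\delta h$ is a multiplier at $\lambda=1$. Comparing $j$th coordinates for $\lambda$ slightly above $1$ shows that some complementary map is not isotone. □

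**Theorem 5.1.** Let $M$ be symmetric and positive semidefinite of corank $k$, let $q>0$, and let $L$ be the range of $M$. Isotonicity on $L$, and also property (a) of Lemma 5.1, can be decided in time $(n+1)^{2k}\ell^{O(1)}$.

*Proof.* Write $L=\ker C$, with $C$ of size $k\times n$. The slack map identifies $Y$ with $\{w\ge0:Cw=Cq\}$. Use Section 2 with $g_j=C_{\cdot j}$ and $b=Cq$. The attained sets are precisely the complements $B=[n]\setminus I(F)$. By (4),
$$\operatorname{rank}\{a_j:j\in I(F)\}=d-\dim F=|I(F)|-k+\dim H(B).\tag{9}$$
So $Y$ is nondegenerate iff $\dim H(B)=k$ for every attained $B$. By Lemma 2.1(b), it is enough to check this for $|B|\le2k$.

For each attained $B_0$ with $|B_0|\le2k$, put
$$I_0=\{j:C_{\cdot j}\notin H(B_0)\},\qquad N=[n]\setminus(I_0\cup B_0).$$
By Lemma 2.1, every set $I_0\cup N'$ with $N'\subseteq N$ is an active set, and every active set arises in this way from some $B_0$.

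Let $J_0\subseteq I_0$ index a basis of the rows $a_j$, $j\in I_0$; it can be computed from $M$. By (9), each element of $N$ raises the rank by one. So $M$ is positive definite on $J_0\cup N$. The face with active set $I_0\cup N'$ has foot $A^Tu^J$, where $J=J_0\cup N'$, and the slack of this foot is $v^J$.

Thus $Y$ is centered iff $v^J\ge0$ on each of these intervals $[J_0,N]$. Lemma 4.2 checks first the coordinates in $N$, and then the others, which are affine functions of $u^J$. □

For the lower bounds, we thicken a centered polytope to a thin prism and tilt its sides. For nondegenerate $Y$, condition (c) of Lemma 5.1 says that $u^J\ge0$ for every active set $J$.

Let $Y_0=\{x:a_j^Tx\le q_j\}$ be a nondegenerate polytope with $q>0$ and with $u^J_J>0$ for every active set $J$. Write $x_J$ for the corresponding foot. Let $h$ be a vector such that
$$f=\max_J|h^Tu^J|>0 ,$$
the maximum being over active sets. Call $J$ *extremal* iff it attains this maximum, and assume that $h_J=\pm q_J$ for every extremal $J$. Finally, let $W$ be a symmetric matrix, and let $\gamma$ be a number different from $x_J^TWx_J$ for every extremal $J$.

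**Lemma 5.2.** Put $\theta=f-2\varepsilon\gamma$. For sufficiently small $\varepsilon>0$, the set
$$Y=\{(x,y):\ a_j^T(I+\varepsilon W)x+\varepsilon h_jy\le q_j\text{ for all }j,\ \ -\varepsilon\theta\le y\le\varepsilon\theta\}$$
is a nondegenerate polytope. It is centered iff $x_J^TWx_J>\gamma$ for every extremal $J$.

*Proof.* In the variables $(I+\varepsilon W)x$ and $y/(\varepsilon\theta)$, the system tends to that of the nondegenerate polytope $Y_0\times[-1,1]$. So $Y$ is a nondegenerate polytope with the same active sets. Each of them consists of an active set $J$ of $Y_0$ and at most one of the two bounds on $y$.

If neither bound is active, the multipliers of the foot tend to $u^J_J>0$. Suppose that the bound $\tau y\le\varepsilon\theta$ is active, where $\tau=\pm1$. The multipliers of the constraints in $J$ are then
$$u=\big(A_J(I+\varepsilon W)^2A_J^T\big)^{-1}(q_J-\tau\varepsilon^2\theta h_J),$$
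where $A_J$ has rows $a_j$, $j\in J$. They again tend to $u^J_J>0$. Comparing $y$-coordinates shows that the multiplier of the bound is
$$u_0=\varepsilon(\theta-\tau h_J^Tu).$$

If $\tau h^Tu^J<f$, then $u_0>0$ for small $\varepsilon$. Otherwise, $J$ is extremal. Since $q^Tu^J=|x_J|^2$, we must then have $\tau h_J=q_J$ and $|x_J|^2=f$. Expanding the inverse gives
$$\tau h_J^Tu=f-2\varepsilon\,x_J^TWx_J+O(\varepsilon^2).$$
Hence $u_0=2\varepsilon^2(x_J^TWx_J-\gamma)+O(\varepsilon^3)$. Every extremal $J$ occurs in this way for one value of $\tau$. Apply Lemma 5.1. □

**Theorem 5.2.** Let $M$ be symmetric and positive semidefinite, let $q>0$, and let $L$ be the range of $M$.

(a) Deciding isotonicity on $L$ is coNP-complete, even when $Y$ is a nondegenerate polytope, symmetric about the origin and given by rational inequalities.

(b) Under ETH, the problem cannot be solved in time $f(k)\ell^{o(k)}$, where $k$ is the corank and $f$ is any computable function.

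Both statements also hold for property (a) of Lemma 5.1.

*Proof.* A negative answer is certified by an active set whose foot violates a constraint or, for isotonicity on $L$, whose rows are dependent. So both problems are in coNP. The instances below are nondegenerate, and on them the two problems coincide. Active sets and the signs of multipliers depend only on signs of minors, so Remark 2.1 supplies $\varepsilon$.

(a) Consider the unit vectors
$$n_1=(1,0),\qquad n_2=(-\tfrac35,\tfrac45),\qquad n_3=(-\tfrac35,-\tfrac45),$$
and the hexagon $\{x:|n_i^Tx|\le1,\ i=1,2,3\}$. Its outer normals, in cyclic order, are $n_1,-n_3,n_2,-n_1,n_3,-n_2$. An edge has multiplier $1$. At a vertex with normals $a$ and $a'$, both multipliers equal $1/(1+a^Ta')>0$.

Give the weight $h=1$ to $n_2$ and $n_3$, the weight $h=-1$ to their negatives, and the weight $h=0$ to $\pm n_1$. At the vertices, $h^Tu^J$ is $0$ or $\pm5/8$. It equals $1$ exactly on the edges $n_2$ and $n_3$, and it equals $-1$ exactly on the opposite edges.

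Now take a graph with $t$ vertices and $m$ edges, and an integer $\kappa$. Let $Y_0$ be a product of $t$ hexagons, one for each vertex. Then $f=t$. Up to a common sign, the extremal sets choose $n_2$ or $n_3$ in each factor. They satisfy $h_J=\pm q_J$, and they correspond to the cuts of the graph.

Let $W$ act on the second coordinates of the factors as $25/16$ times the adjacency matrix, and let it vanish elsewhere. For a cut of size $\kappa'$, we have $x_J^TWx_J=2(m-2\kappa')$. Take $\gamma=2(m-2\kappa)+2$. By Lemma 5.2, $Y$ is centered iff the graph has no cut of size at least $\kappa$. Opposite normals have opposite weights, so $Y=-Y$.

(b) For $s\ge2$, consider the simplex
$$\{x\in\mathbb R^s:\ x\le e,\ -e^Tx\le1\}.$$
Suppose that $t$ of the constraints $x_i\le1$ are active. If the last constraint is inactive, the multipliers equal $1$ and $|x_J|^2=t\le s$. If it is active, then $t<s$, its multiplier is $\mu=(1+t)/(s-t)$, and the other multipliers are $1+\mu$. In this case
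$$|x_J|^2=t+(1+t)^2/(s-t).$$
Thus all multipliers are positive. The feet of largest norm are the $s$ vertices $e-(s+1)I_{\cdot i}$, and these are linearly independent.

Given an instance of MULTICOLORED INDEPENDENT SET, let $Y_0$ be the product of $k$ such simplices, and let $h=q$. Then $h^Tu^J=|x_J|^2$. Label the $s$ distinguished vertices of the $a$th factor by the elements of $V_a$. Padded with zeros, all these vertices form a basis $\{y_i:i\in V\}$ of $\mathbb R^{ks}$. The extremal feet are the sums $\sum_{i\in S}y_i$, where $S$ contains one element of each class.

Let $W$ be the rational symmetric matrix for which $(y_i^TWy_j)$ is the adjacency matrix, and take $\gamma=1$. For an extremal $J$, the number $x_J^TWx_J$ is twice the number of edges inside $S$. By Lemma 5.2, $Y$ is centered iff there is no multicolored independent set. Since $Y$ has $k(s+1)+2$ constraints in dimension $ks+1$, the corank is $k+1$. □

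Following Ref. 9, call a polytope *monotone* iff, for every $c$, the projection of $\lambda c$ on it never leaves a face that it has entered as $\lambda$ increases. For a matrix $X$ and a response $y$, the *lasso path* $\beta(t)$, $t>0$, minimizes $\frac12|y-X\beta|^2+t\sum_j|\beta_j|$.

**Corollary 5.1.**

(a) Deciding whether a polytope $\{x:Ax\le q\}$ with $q>0$ is monotone is coNP-complete. It is polynomial if the number of inequalities exceeds the dimension by a bounded amount.

(b) It is coNP-hard to decide, given $X$, whether every $|\beta_j(t)|$ is nonincreasing in $t$ for every $y$. This holds even for designs whose lasso solutions are always unique.

*Proof.* (a) By Theorem 3.2 of Ref. 9, a polytope with the origin in its interior is monotone iff it is centered. Apply Theorems 5.1 and 5.2.

(b) Write the polytope of Theorem 5.2(a) as $Y=\{x:-e\le X^Tx\le e\}$. Put $c=y$ and $\lambda=1/t$. The optimality conditions of the lasso say that $(y-X\beta)/t$ is the projection of $\lambda c$ on $Y$, and that the positive and negative parts of $\beta$ form the vector $z(\lambda)/\lambda$. Since $Y$ is nondegenerate, $\beta(t)$ is unique.

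On a piece of the path with active set $J$, equation (2) shows that $z(\lambda)/\lambda$ is affine in $t$ with slope $-u^J$. If $Y$ is centered, all these slopes are nonpositive. If $Y$ is not centered, then for some $c$ a positive coordinate of $z(\lambda)$ decreases on an interval of $\lambda$. So does the corresponding coordinate of $z(\lambda)/\lambda$, and hence some $|\beta_j(t)|$ increases with $t$. □

## Appendix

**Testing Isotonicity on a Load Space of Codimension $k$**

(The input is a P-matrix $M$, a vector $q\ge0$, and a $k\times n$ matrix $C$ of rank $k$ with $L=\ker C$.)

Step 0. *Initialization.* List all patterns with at most $2k$ variables.

Step 1. *Next pattern.* If the list is empty, stop; the PLCP is isotone on $L$. Otherwise, remove a pattern $B_0$ from the list. If it is not attained or not relevant, repeat this step.

Step 2. *Reduction.* Compute $N$, $J_0$ and $\bar z$ as in Definition 4.1. Pivot on $M_{J_0J_0}$ to obtain the data $(M',q')$ of Lemma 4.2.

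Step 3. *Free coordinates.* Apply the test of Lemma 4.1 to $(M',q')$. If it fails, stop; the PLCP is not isotone on $L$.

Step 4. *Fixed coordinates.* For each $i\in J_0$, minimize $\bar z_i+u_i^J$ over $[J_0,N]$ by the linear program of Lemma 4.1. If some minimum is negative, stop; the PLCP is not isotone on $L$. Otherwise, go to Step 1.
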